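\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,array,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
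\newcommand{\hs}{\widehat h_s}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\proofin}[1]{\par\noindent\textit{Proof.} Appendix~\ref{#1}.\par\smallskip\noindent}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Transfer Bounds for Conditional Flow Matching:\\
A Short Proof by Polynomial Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation fitted on a source population can lower the cost of learning
a conditional flow on a target population. Huang and Huang (2026) quantified
this gain through squared Wasserstein risk bounds for two Lipschitz-constrained
ReLU estimators, one that freezes the representation and one that corrects it.
We give a short, self-contained proof of these bounds, with the same
estimators, assumptions, rates, and logarithmic factors. The main step
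approximates a smooth function by the maximum of finitely many penalized Taylor
polynomials. A ReLU network computes a maximum exactly, and only polynomials
centered near the evaluation point can attain it. This controls both the size
and the Lipschitz constant of the error without a partition of unity. One
regression inequality then covers all the estimators, and one use of Gronwall's
inequality covers exact and Euler generation. The proof also removes the upper
limit on the anchoring weight.
\end{abstract}

\section{Introduction}\label{sec:intro}
Flow matching fits a velocity field by least squares and generates samples by
integrating that field \citep{Lipman}. In a conditional problem the field can
be split into a representation of the covariates and a velocity head. When
target observations are scarce, the representation can be borrowed from a
related source task.

\citet{HH} analyze two ways of doing so. TFM-Freeze keeps the source
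representation and fits a new head. TFM-Adapt also fits a low-dimensional
correction, under a penalty that anchors the result to the source fit. Their
Theorem~2 bounds the generation risk of both procedures and shows that
adaptation exchanges the squared size of the correction for the cost of
estimating it. Their Theorems~1 and~3 treat freezing under a calibration
condition and estimation without transfer.

The longest part of their proof is an approximation lemma. The heads must obey
prescribed Lipschitz budgets, so a smooth function $g$ has to be approximated
with an error that is both small and nearly flat. They multiply Taylor
polynomials by hat functions and follow values, derivatives, and supports
through chains of approximate multiplications. We use instead
\begin{equation}\label{eq:idea}
 g(x)\approx\max_i\Big\{Q_i(x)-\varepsilon^{\alpha}
       \big(\|x-x_i\|/\varepsilon\big)^{k}\Big\}.
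\end{equation}
Here $\alpha$ is the smoothness of $g$, the points $x_i$ form an
$\varepsilon$-net, $Q_i$ is the Taylor polynomial at $x_i$, and $k>\alpha$ is
even. Near $x_i$ the penalty is of the order of the permitted error. Far from
$x_i$ it outgrows the Taylor remainder and removes the term from competition.
Every term is a polynomial of degree at most $k$, so the network only has to
approximate one fixed list of monomials.

\subsection{Main contributions}
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item \textbf{Approximation by an envelope.}
Formula \eqref{eq:idea} gives ReLU approximants for every smoothness
$\alpha>0$. For $\alpha>1$ the error also has a small Lipschitz constant, which
is read off from the polynomial attaining the maximum
(Lemma~\ref{lem:envelope}).

\item \textbf{One inequality for all fits.}
The source, frozen, adaptive, and target-only bounds are substitutions in
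Proposition~\ref{prop:master}. Its probabilistic content is a single
exponential moment.

\item \textbf{The full theorems, for every anchoring weight.}
We obtain Theorems~1--3 of \citet{HH} without using any of their lemmas or any
outside result on networks or empirical processes. Their restriction
$\lambda\le1$ is removed, and the bias $\lambda\delta_A^2$ becomes
$\min(\lambda,L_{u,t}^2)\delta_A^2$. Their information lower bound and
validation rule are separate results, which we do not revisit.
\end{enumerate}

\subsection{Related literature}
The argument draws on three bodies of work.

\paragraph{Network approximation with derivative control.}
\citet{Yarotsky} combined local Taylor expansions, a partition of unity, and a
sawtooth approximation of the square. \citet{GKP} showed that this scheme also
controls first derivatives, and \citet{HH} follow the same route.
Lemma~\ref{lem:poly} is a compact form of the squaring and polarization
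argument of these papers. \citet{Shi} and \citet{GKL} also start from hat
functions, and add multiscale decompositions to control norms of the weight
matrices. That is a stronger requirement than the one considered here.

\paragraph{Approximation by maxima.}
Envelopes of cones go back to \citet{McShane}. \citet{HGK} realize them by ReLU
networks of linear size and logarithmic depth, and \citet{Balazs} estimates
Lipschitz functions by maxima of affine functions of nonlinear features. Maxima
of quadratics are standard in max-plus approximation of semiconvex functions
\citep{GMQ}, and \citet{PK} bound the Sobolev error of maxima of tangent planes
to convex functions. These are the closest precedents for \eqref{eq:idea}.
Taylor polynomials regularized by a power of the distance are familiar in
optimization \citep{NP}. We are not aware of an earlier use of their envelope
to approximate functions of arbitrary smoothness by networks.

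\paragraph{Least squares and flow stability.}
The other devices are classical. The exponential-moment bound over a finite
class is in the tradition of \citet{Barron}; see also \citet{GKKW}. Sparse
networks are counted by discretizing their weights, as in \citet{SH}.
Gronwall bounds for flow matching appear in \citet{AV} and \citet{BDD}, and
the treatment of the Euler polygon as an approximate solution is a textbook
argument \citep{HNW}.

\medskip
Section~\ref{sec:model} fixes the setting and Section~\ref{sec:theory} states
the theorems. Appendices~\ref{app:flow}--\ref{app:main} give the complete proof.

\section{Setting, network classes, and estimators}\label{sec:model}
The model and the estimators are those of \citet{HH}. Vector norms are
Euclidean, $\|\cdot\|_\infty$ is the supremum norm of a function, and
$y_+=\max(y,0)$.

\subsection{Data, risks, and generated laws}
For each task $j\in\{s,t\}$ we observe $n_j\ge2$ independent copies of
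$(X_j,Z_j)\sim P_j^0$, independently across tasks. Here $X_j\in\R^{d_j}$ and
$Z_j=(Z_{j,0},Z_{j,c})\in[-1,1]^p\times[-1,1]^{p_{j,c}}$. Every observation
receives its own independent draws $G_j\sim\gamma_j$ and
$T\sim\operatorname{Unif}[0,1]$, where $\gamma_j$ has a finite second moment.
An absolutely continuous path $S_{j,\tau}=\Psi_{j,\tau}(G_j,X_j)$ runs from
$G_j$ at $\tau=0$ to $X_j$ at $\tau=1$. Put
\[
 W_j=(S_{j,T},Z_j,T),\qquad U_j=\partial_\tau S_{j,\tau}\big|_{\tau=T},\qquad
 v_j^0(W_j)=\E(U_j\mid W_j).
\]
The sample thus provides independent copies $(W_{j,i},U_{j,i})$ of $(W_j,U_j)$.
A fixed field $F$ has empirical loss and excess risk
\[
 \widehat\cL_j(F)=\frac1{n_j}\sum_{i=1}^{n_j}\|F(W_{j,i})-U_{j,i}\|^2,\qquad
 \cE_j(F)=\E\|F(W_j)-v_j^0(W_j)\|^2 .
\]

A \emph{representation} is a measurable map $h:[-1,1]^p\to[-1,1]^{d_h}$.
Together with a \emph{head} $v(x,u,z_c,\tau)$ it defines the field
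$F_{v,h}(x,z,\tau)=v(x,h(z_0),z_c,\tau)$. The reduced mean and the deficiency
of $h$ are
\[
 m_{j,h}(W_j)=\E\{U_j\mid S_{j,T},h(Z_{j,0}),Z_{j,c},T\},\qquad
 \cD_j(h)=\cE_j(m_{j,h}).
\]

Let $P_F^{[J]}(\cdot\mid z)$ be the law obtained by applying $J$ equal explicit
Euler steps to $\dot Y=F(Y,z,\tau)$ on $[0,1]$, starting from $Y(0)\sim\gamma_t$.
The value $J=\infty$ denotes exact integration, with $J^{-1}=0$. The generation
loss is
\[
 \cW_J^2(F)=\E_{Z_t}W_2^2\{P_F^{[J]}(\cdot\mid Z_t),P_t^0(\cdot\mid Z_t)\},
\]
where $W_2$ is the quadratic Wasserstein distance.

\subsection{Network classes}
For $N\ge2$, let $\cN_{D,m}(N)$ consist of the ReLU networks $\R^D\to\R^m$ with
$\mathsf L_N$ hidden layers of width $\mathsf W_N$ and at most $\mathsf S_N$
nonzero parameters, each bounded by $\mathsf R_N$, where
\begin{equation}\label{eq:arch}
\begin{aligned}
 \mathsf L_N&=\lceil a_L\log(eN)\rceil,& \mathsf W_N&=\lceil a_WN\rceil,\\
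 \mathsf S_N&=\lceil a_SN\log(eN)\rceil,& \mathsf R_N&=a_RN^{a_R}.
\end{aligned}
\end{equation}
As in \citet{HH}, the constants $a_L,a_W,a_S,a_R$ are fixed and sufficiently
large. For a rectangle $K\subset\R^D$ and $b>0$, set
\[
 \cC_N(K,m,b)=\{\clip_b\circ f\circ\Pi_K:f\in\cN_{D,m}(N)\},
\]
where $\Pi_K$ and $\clip_b$ are the coordinatewise projections onto $K$ and
$[-b,b]^m$. Both projections are $1$-Lipschitz.

The representation class is $\cH_M=\cC_M([-1,1]^p,d_h,1)$. Heads use the
rectangle
\[
 \cK_j=[-K_{x,j},K_{x,j}]^{d_j}\times[-1,1]^{d_h}\times[-1,1]^{p_{j,c}}\times[0,1],
\]
of dimension $D_j=d_j+d_h+p_{j,c}+1$. The head class $\cV_{j,N}$ consists of
all $v\in\cC_N(\cK_j,d_j,b_j)$ such that
\begin{equation}\label{eq:budget}
 \Lip_x(v)\le L_{x,j},\qquad \Lip_u(v)\le L_{u,j},\qquad
 \Lip_\tau(v)\le L_{\tau,j}.
\end{equation}
Each of these is a global Lipschitz constant in one block of variables, the
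others being held fixed. The budgets, $K_{x,j}$, and $b_j$ are fixed and
positive. Every such head is bounded by $B_{V,j}=\sqrt{d_j}\,b_j$.

For adaptation, fix $B_R>0$ and a set $I_A$ of $q_A\ge1$ coordinates of $z_0$.
The residual class is $\cR_M=\cC_M([-1,1]^{q_A},d_h,B_R)$. A map
$a:[-1,1]^{q_A}\to\R^{d_h}$ corrects a representation $h$ to
\[
 (h\oplus a)(z_0)=\clip_1\{h(z_0)+a(z_{0,I_A})\}.
\]
It follows that
\begin{equation}\label{eq:oplus}
 h\oplus0=h,\qquad \|h\oplus a-h\oplus a'\|_\infty\le\|a-a'\|_\infty .
\end{equation}

\subsection{The estimators}
Each fit on task $j$ is a measurable minimizer up to the tolerance $n_j^{-2}$.
The resolutions are specified in \eqref{eq:resolutions}.

\paragraph{Source and target-only fits.}
For $j\in\{s,t\}$, the pair $(\widehat v_j,\widehat h_j)$ minimizes
$\widehat\cL_j(F_{v,h})$ over $\cV_{j,N_j}\times\cH_{M_j}$. The source fit
supplies $\hs$. The target-only field is
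$\widehat F_{\rm NT}=F_{\widehat v_t,\widehat h_t}$.

\paragraph{TFM-Freeze.}
The field $\widehat F_F$ is obtained by minimizing $\widehat\cL_t(F_{v,\hs})$
over $v\in\cV_{t,N_t}$.

\paragraph{TFM-Adapt.}
For a fixed $\lambda\ge0$, the field $\widehat F_\lambda$ is obtained by
minimizing
\[
 \widehat\cL_t(F_{v,h})+\lambda A_s(h)\quad\text{over}\quad
 v\in\cV_{t,N_t},\quad h\in\cH_A=\{\hs\oplus a:a\in\cR_{M_A}\}.
\]
The anchor $A_s$ may be any functional with
\begin{equation}\label{eq:anchor}
 0\le A_s(\hs\oplus a)\le\|a\|_\infty^2,\qquad a\in\cR_{M_A}.
\end{equation}
Examples are the supremum of $\|h-\hs\|^2$ and its average over a design. Both
$\hs$ and $A_s$ are determined by a sigma-field $\mathscr S$ that is
independent of the target sample and its auxiliary draws.

\section{Risk bounds}\label{sec:theory}
\subsection{Assumptions and rates}
For $\alpha>0$, the ball $C^\alpha(K;B)$ contains the functions on $K$ whose
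derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $B$, those of top
order being H\"older with exponent $\alpha+1-\lceil\alpha\rceil$ and constant
$B$. Fix $r_s,r_t>1$, $\beta_s,\beta_t,\beta_A>0$, a radius $B$, and a margin
$\eta>0$. Call $g:\cK_j\to[-b_j,b_j]^{d_j}$ a \emph{regular head} for task $j$ if
\[
 g\in C^{r_j}(\cK_j;B),\qquad
 \Lip_b(g;\cK_j)\le L_{b,j}-\eta\quad\text{for }b\in\{x,u,\tau\}.
\]
\citet{HH} allow several radii and margins. Taking the largest radius and the
smallest margin only weakens their assumptions. We may also take $\eta$ below
all the budgets, so that the zero head is regular.

\begin{assumption}[Bounded data and true flow]\label{ass:path}
For $j=s,t$, almost surely $\|U_j\|\le B_{U,j}$ and
$S_{j,T}\in[-K_{x,j},K_{x,j}]^{d_j}$. For almost every $z$ and
$\gamma_j$-almost every starting point, the equation
$\dot\Phi=v_j^0(\Phi,z,\tau)$ has a unique solution on $[0,1]$. When started
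from $\gamma_j$, this solution has at time $\tau$ the law of $S_{j,\tau}$ given
$Z_j=z$. The field and the solutions are jointly measurable, and the solutions
have integrable second moments.
\end{assumption}

\begin{assumption}[Smooth comparison pair for task $j$]\label{ass:smooth}
There are a regular head $g_{j,0}$ and a representation
$h_{j,0}\in C^{\beta_j}([-1,1]^p;B)$ with
$\cE_j(F_{g_{j,0},h_{j,0}})=\zeta_j^2$.
\end{assumption}

\begin{assumption}[Calibration]\label{ass:transfer}
There are constants $\kappa,\Delta\ge0$ and a nonrandom measurable set
$\cH_{\rm good}$ with $\PP(\hs\notin\cH_{\rm good})\le\pi_s$. For each
$h\in\cH_{\rm good}$, we have $\cD_t(h)\le\kappa\cD_s(h)+\Delta^2$, and
$m_{t,h}(W_t)=F_{g_{t,h},h}(W_t)$ almost surely for some regular target head
$g_{t,h}$.
\end{assumption}

\begin{assumption}[Correctability]\label{ass:correct}
There are constants $\kappa_A,\zeta_A\ge0$ and $\delta_A\in[0,B_R]$, and a
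nonrandom measurable set $\cH_{\rm good}^A$ with
$\PP(\hs\notin\cH^A_{\rm good})\le\pi_{s,A}$. Each $h\in\cH_{\rm good}^A$ admits
a regular target head $g_h^+$ and a correction
$a_h\in C^{\beta_A}([-1,1]^{q_A};B)$ such that
\[
 \|a_h\|_\infty\le\delta_A,\qquad
 \cE_t(F_{g_h^+,\,h\oplus a_h})\le\kappa_A\cD_s(h)+\zeta_A^2 .
\]
\end{assumption}

With $\ell_n=\log(en)$, write
\[
 \rho_{\alpha,D}(n)=(\ell_n^3/n)^{2\alpha/(2\alpha+D)},\qquad
 K_{\alpha,D}(n)=\max\big\{2,\big\lceil(n/\ell_n^3)^{D/(2\alpha+D)}\big\rceil\big\},
\]
and use the resolutions
\begin{equation}\label{eq:resolutions}
 N_j=K_{r_j,D_j}(n_j),\qquad M_j=K_{\beta_j,p}(n_j),\qquad
 M_A=K_{\beta_A,q_A}(n_t).
\end{equation}
The bounds involve the quantities
\begin{align*}
 R_j&=\zeta_j^2+\rho_{r_j,D_j}(n_j)+\rho_{\beta_j,p}(n_j),&
 T_s&=\kappa R_s+\Delta^2+B_{U,t}^2\pi_s,\\
 \mathfrak R_A&=\rho_{r_t,D_t}(n_t)+\rho_{\beta_A,q_A}(n_t),&
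 T_A&=\kappa_AR_s+\zeta_A^2+(B_{U,t}+B_{V,t})^2\pi_{s,A}.
\end{align*}
Constants $C$ depend only on the dimensions, rectangles, uniform bounds,
smoothness parameters, budgets, margin, and architecture constants. In
particular, they do not depend on $n_s,n_t,\lambda,J$, or $\delta_A$. The
theorems hold for all $n_s,n_t\ge2$ and $J\in\{1,2,\ldots,\infty\}$, and are
numbered as in \citet{HH}.

\subsection{Transfer with a frozen representation}
\begin{theorem}[TFM-Freeze under calibration]\label{thm:freeze}
Under Assumption~\ref{ass:path}, Assumption~\ref{ass:smooth} for the source,
and Assumption~\ref{ass:transfer}, we have $\E\cD_s(\hs)\le CR_s$ and
\begin{align*}
 \E\cE_t(\widehat F_F)&\le C\{\rho_{r_t,D_t}(n_t)+T_s\},\\
 \E\cW_J^2(\widehat F_F)&\le C\{\rho_{r_t,D_t}(n_t)+T_s+J^{-2}\}.
\end{align*}
\end{theorem}
\proofin{app:proofs}
When $\zeta_s=\Delta=\pi_s=0$, the term $T_s$ reduces to
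$\kappa\{\rho_{r_s,D_s}(n_s)+\rho_{\beta_s,p}(n_s)\}$. This is the exactly
calibrated case of the original statement.

\subsection{Transfer with an anchored correction}
\begin{theorem}[TFM-Adapt and TFM-Freeze under correctability]\label{thm:adapt}
Under Assumption~\ref{ass:path}, Assumption~\ref{ass:smooth} for the source,
and Assumption~\ref{ass:correct}, we have $\E\cD_s(\hs)\le CR_s$ and, for every
$\lambda\ge0$,
\begin{align*}
 \E\cE_t(\widehat F_\lambda)
   &\le C\{\mathfrak R_A+T_A+\min(\lambda,L_{u,t}^2)\delta_A^2\},\\
 \E\cW_J^2(\widehat F_\lambda)
   &\le C\{\mathfrak R_A+T_A+\min(\lambda,L_{u,t}^2)\delta_A^2+J^{-2}\},\\
 \E\cE_t(\widehat F_F)
   &\le C\{\rho_{r_t,D_t}(n_t)+T_A+L_{u,t}^2\delta_A^2\},\\
 \E\cW_J^2(\widehat F_F)
   &\le C\{\rho_{r_t,D_t}(n_t)+T_A+L_{u,t}^2\delta_A^2+J^{-2}\}.
\end{align*}
If $\lambda\le\mathfrak R_A$, then
$\E\cW_J^2(\widehat F_\lambda)\le C\{\mathfrak R_A+T_A+J^{-2}\}$.
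\end{theorem}
\proofin{app:proofs}
Taking $\lambda\le1$ and bounding the minimum by $\lambda$ gives the original
statement. The minimum appears because the adaptive fit competes both with an
approximate correction and with no correction.

\subsection{Target-only estimation and comparison of the proofs}
\begin{theorem}[Estimation without transfer]\label{thm:nt}
Under Assumptions~\ref{ass:path} and~\ref{ass:smooth} for the target alone,
\[
 \E\cE_t(\widehat F_{\rm NT})\le CR_t,\qquad
 \E\cW_J^2(\widehat F_{\rm NT})\le C\{R_t+J^{-2}\}.
\]
\end{theorem}
\proofin{app:proofs}
The table shows what replaces each part of the original argument. Its lemma
numbers refer to \citet{HH}.

\begin{center}\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\linewidth}
 >{\raggedright\arraybackslash}p{0.46\linewidth}
 >{\raggedright\arraybackslash}p{0.28\linewidth}@{}}
\toprule
Step & Original proof & Present proof\\
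\midrule
Localization & Hat functions and zero-preserving product networks
 (Lemmas B.1, B.2) & One exact maximum\\[3pt]
Lipschitz error & Product recurrence, overlap count, and mollification
 (Lemma B.2) & Comparison with the maximizing term\\[3pt]
Discretization & Covers with feasible centers (Lemma B.4) & Rounding\\[3pt]
Sampling error & Two-sided Bernstein bounds and tail integration
 (Lemmas C.1, C.5) & One exponential moment\\[3pt]
Individual fits & Separate lemmas (Lemmas C.2--C.4) & Substitution\\[3pt]
Generation & Gronwall bound and Euler recursion (Lemma A.3) &
 One Gronwall bound\\
\bottomrule
\end{tabular}
\end{center}

\appendix
\section{Deficiency and generation error}\label{app:flow}
By the tower property, $m_{j,h}(W_j)$ is the orthogonal projection of
$v_j^0(W_j)$ onto the square-integrable functions of
$(S_{j,T},h(Z_{j,0}),Z_{j,c},T)$. For a bounded head $v$, the variable
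$F_{v,h}(W_j)$ is such a function. Hence
\begin{equation}\label{eq:deficiency}
 \cD_j(h)\le\cE_j(F_{v,h}).
\end{equation}

\begin{lemma}[Exact and Euler generation]\label{lem:flow}
Let Assumption~\ref{ass:path} hold for the target, and put
$c=L_{x,t}B_{V,t}+L_{\tau,t}$. Every $F=F_{v,h}$ with $v\in\cV_{t,N}$ satisfies
\[
 \cW_J^2(F)\le2e^{2L_{x,t}}\{\cE_t(F)+c^2J^{-2}\}.
\]
\end{lemma}
\begin{proof}
At the context $Z_t$, start the true flow $\Phi$ and the Euler polygon $Y$ of
$F$ from the same point $G_t$. For $J=\infty$, let $Y$ be the exact solution.
The speed of $Y$ is at most $B_{V,t}$, so for almost every $\tau$ the vector
$\dot Y(\tau)$ is the value of $F$ at a state within $B_{V,t}/J$ of $Y(\tau)$
and a time within $1/J$ of $\tau$. By \eqref{eq:budget},
\[
 \|\dot Y-\dot\Phi\|\le c/J+L_{x,t}\|Y-\Phi\|+\|(F-v_t^0)(\Phi,Z_t,\tau)\|.
\]
Gronwall's inequality gives
\[
 \|Y(1)-\Phi(1)\|\le e^{L_{x,t}}\Big\{c/J+
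   \int_0^1\|(F-v_t^0)(\Phi(\tau),Z_t,\tau)\|\,d\tau\Big\}.
\]
Given $Z_t$, the pair $(Y(1),\Phi(1))$ couples the two laws in $\cW_J^2(F)$.
Now square, apply Jensen's inequality to the integral, and take expectations,
noting that $(\Phi(T),Z_t,T)$ has the law of $W_t$.
\end{proof}

\section{Polynomial envelopes and rounding}\label{app:approx}
\subsection{Circuits for polynomials}
A \emph{circuit} is a finite sequence of gates, some of which are outputs. Each
gate is an affine function of the $D$ inputs and of earlier gates, or the
positive part of such a function. The \emph{size} counts gates and nonzero
coefficients. The \emph{depth} is the length of the longest chain of dependent
gates, and is at most the size.

A circuit of size $S$ and depth at most $L$ is a ReLU network with $L$ hidden
layers. Indeed, let layer $l$ store $y_+$ and $(-y)_+$ for every input $y$ and
for the affine expression $y$ of every gate of depth at most $l$. Stored units
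are copied forward with weight one, and values are read as $y_+$ or
$y_+-(-y)_+$. Each layer has at most $4(S+D)$ units and at most $4(S+D)$ nonzero
parameters, which up to sign are circuit coefficients or $1$. Consequently,
when the constants in \eqref{eq:arch} are large in terms of $C$ and $D$, the
class $\cN_{D,m}(N)$ contains every circuit with $m$ outputs and
\begin{equation}\label{eq:circuit}
 \text{size}\le CN,\qquad\text{depth}\le C\log(eN),\qquad
 \text{coefficients bounded by }CN^C .
\end{equation}

Fix a nondegenerate rectangle $K\subset\R^D$. For $u:K\to\R$, let
$\|u\|_*=\sup_K|u|+\Lip(u;K)$. This norm satisfies
$\|uw\|_*\le\|u\|_*\|w\|_*$.

\begin{lemma}[Polynomials]\label{lem:poly}
For each polynomial $u$ there is a constant $C_u$ such that, for every integer
$\nu\ge1$, some circuit $u_\nu$ of size at most $C_u\nu$, with coefficients
bounded by $C_u$, satisfies $\|u-u_\nu\|_*\le C_u2^{-\nu}$.
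\end{lemma}
\begin{proof}
The functions with this property form a vector space containing the affine
functions. Since $4uw=(u+w)^2-(u-w)^2$, it suffices to show that this space is
closed under squaring.

The map $\varphi(y)=2|y|-1=4y_+-2y-1$ is $2$-Lipschitz, sends $[-1,1]$ into
itself, and satisfies $4y^2=1+2\varphi(y)+\varphi(y)^2$. Writing $\varphi_l$
for its $l$th iterate, we obtain by induction
\[
 y^2=\sigma_\nu(y)+4^{-\nu}\varphi_\nu(y)^2,\qquad
 \sigma_\nu(y)=\sum_{l=1}^{\nu}4^{-l}\{1+2\varphi_l(y)\}.
\]
The function $\sigma_\nu$ is a circuit of size $O(\nu)$ with bounded
coefficients. Given $u$ in the space, rescale it so that $\|u\|_*\le1$ and
$\|u_\nu\|_*\le1$ for all $\nu$. Then
\[
 u^2-\sigma_\nu(u_\nu)=(u-u_\nu)(u+u_\nu)+4^{-\nu}\varphi_\nu(u_\nu)^2,
\]
whose norm is at most
$2C_u2^{-\nu}+4^{-\nu}(1+2^{\nu+1})\le(2C_u+3)2^{-\nu}$.
\end{proof}

\subsection{The envelope and feasible comparators}
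\begin{lemma}[Envelope approximation]\label{lem:envelope}
Let $\alpha>0$ and let $g\in C^\alpha(K;B)$ take values in $\R^m$. For every
$N\ge2$ there is $f\in\cN_{D,m}(N)$ with
\[
 \sup_K\|f-g\|\le CN^{-\alpha/D}
 \quad\text{and, if }\alpha>1,\quad
 \Lip(f-g;K)\le CN^{-(\alpha-1)/D}.
\]
\end{lemma}
\begin{proof}
We build a circuit satisfying \eqref{eq:circuit} for each output coordinate, so
we may take $m=1$.

\step{Step 1: The network.}
Put $\varepsilon=\diam(K)N^{-1/D}$, and cut each side of $K$ into
$\lfloor N^{1/D}\rfloor$ equal parts. There are at most $N$ cell centers $x_i$,
and every point of $K$ is within $\varepsilon$ of one of them. Let $Q_i$ be the
Taylor polynomial of $g$ at $x_i$ of degree $\lceil\alpha\rceil-1$. Fix an even
integer $k>\alpha$ and set
\[
 \omega_i(x)=\|x-x_i\|/\varepsilon,\qquad
 \psi_i=Q_i-\varepsilon^\alpha\omega_i^k .
\]
Each $\psi_i$ is a polynomial of degree at most $k$ with coefficients bounded by
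$CN^k$. Replace the monomials of degree at most $k$ by their circuits from
Lemma~\ref{lem:poly}. For a suitable $\nu=O(\log(eN))$, the resulting functions
$\widetilde\psi_i$ satisfy
\begin{equation}\label{eq:tilde}
 \|\widetilde\psi_i-\psi_i\|_*\le CN^k2^{-\nu}\le\varepsilon^\alpha .
\end{equation}
Define $f=\max_i\widetilde\psi_i$. The monomial circuits are shared by all $i$
and have total size $O(\log(eN))$. Each $\widetilde\psi_i$ is one more gate with
$O(1)$ coefficients. A binary tree of the operations $\max(y,y')=y+(y'-y)_+$
has size $O(N)$ and depth $O(\log N)$. Thus $f$ satisfies \eqref{eq:circuit}.

\step{Step 2: Only nearby terms attain the maximum.}
Write $e_i=\widetilde\psi_i-g$ and $e=f-g=\max_ie_i$. Taylor's theorem gives
$|Q_i-g|\le C_0\varepsilon^\alpha\omega_i^\alpha$ on all of $K$. With
\eqref{eq:tilde}, this yields
\[
 |\varepsilon^{-\alpha}e_i+\omega_i^k|\le1+C_0\omega_i^\alpha
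 \quad\text{on }K.
\]
Fix $x\in K$, and let $i$ attain the maximum at $x$. Apply the last display
first to a center within $\varepsilon$ of $x$ and then to $x_i$, to get
\[
 -2-C_0\le\varepsilon^{-\alpha}e(x)\le1+C_0\omega_i(x)^\alpha-\omega_i(x)^k .
\]
Since $k>\alpha$, this forces $\omega_i(x)\le C_1$ for a constant $C_1$. The
same inequalities then give $|e(x)|\le C\varepsilon^\alpha$.

\step{Step 3: The Lipschitz constant of the error.}
Let $\alpha>1$. Taylor's theorem for $\nabla g$ gives
\[
 \|\nabla(\psi_i-g)\|\le
 \varepsilon^{\alpha-1}(C\omega_i^{\alpha-1}+k\omega_i^{k-1})\quad\text{on }K.
\]
By this and \eqref{eq:tilde}, $e_i$ is $C\varepsilon^{\alpha-1}$-Lipschitz on
the convex set $K\cap\{\omega_i\le C_1+1\}$. Take $x,y\in K$ with
$\|x-y\|\le\varepsilon$, and let $i$ attain the maximum at $x$. By Step~2 both
points lie in that set, so
\[
 e(x)-e(y)\le e_i(x)-e_i(y)\le C\varepsilon^{\alpha-1}\|x-y\|.
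\]
Exchanging $x$ and $y$ bounds $|e(x)-e(y)|$. For arbitrary $x,y\in K$, divide
the segment between them into pieces of length at most $\varepsilon$ and add.
\end{proof}

\begin{corollary}[Feasible comparators]\label{cor:feasible}
Let $N,M\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every regular head $g$ of task $j$, some $v\in\cV_{j,N}$ satisfies
$\sup_{\cK_j}\|v-g\|\le CN^{-r_j/D_j}$.
\item For every $a^*\in C^\beta([-1,1]^q;B)$ with values in $[-b,b]^{d_h}$, some
$a\in\cC_M([-1,1]^q,d_h,b)$ satisfies $\|a-a^*\|_\infty\le CM^{-\beta/q}$ and
$\|a\|_\infty\le2\|a^*\|_\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Compose the network of Lemma~\ref{lem:envelope} with the input projection and
the output clip. The uniform error on the rectangle does not increase, because
the clip fixes the values of the function being approximated.

In (i), both maps are coordinatewise and $1$-Lipschitz, so the global block
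Lipschitz constants of the composition are at most
$L_{b,j}-\eta+CN^{-(r_j-1)/D_j}$. Thus \eqref{eq:budget} holds once $N$ exceeds
a constant. For smaller $N$, take $v=0$ and enlarge $C$.

In (ii), let $a$ be the composition or the zero function, whichever is closer
to $a^*$. Then also $\|a-a^*\|_\infty\le\|a^*\|_\infty$.
\end{proof}

\subsection{Rounding the weights}
A \emph{$\delta$-net} for a class of functions is a finite set that contains a
function within uniform distance $\delta$ of each member of the class.

\begin{lemma}[Rounding]\label{lem:round}
If $2\le N\le n$, then $\cC_N(K,m,b)$ contains a $(1/n)$-net for itself with at
most $\exp(CN\ell_n^3)$ elements.
\end{lemma}
\begin{proof}
Round all parameters toward zero to multiples of $\delta$. This preserves the
constraints \eqref{eq:arch}. Let $|\cdot|$ be the maximum norm and
$\Gamma=(\mathsf W_N+D+1)\mathsf R_N\le n^C$. Each layer is $\Gamma$-Lipschitz
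in this norm. At an input $y$, its output has norm at most
$\Gamma\max(1,|y|)$, and rounding the layer moves that output by at most
$\delta\Gamma\max(1,|y|)$. Rounding the $\mathsf L_N+1$ layers one at a time
therefore moves the network on $K$ by at most
\[
 C(\mathsf L_N+1)\Gamma^{\mathsf L_N+1}\delta\le\exp(C\ell_n^2)\,\delta .
\]
This is at most $1/n$ for $\delta=\exp(-C'\ell_n^2)$ with $C'$ large. A rounded
network is described by $\mathsf S_N\le CN\ell_n$ pairs, each consisting of a
position and a value. There are at most $n^C$ positions and
$2\mathsf R_N/\delta+1\le\exp(C\ell_n^2)$ values.
\end{proof}

\section{One regression inequality and the proofs of the theorems}\label{app:main}
\subsection{The regression inequality}
In this subsection we fix a task satisfying Assumption~\ref{ass:path} and drop
its subscript. Put $B_0=B_U+B_V$ and
$\widehat\cE(F)=\widehat\cL(F)-\widehat\cL(v^0)$. Since $v^0(W)=\E(U\mid W)$, we
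have $\|v^0(W)\|\le B_U$ almost surely, and $\E\widehat\cE(F)=\cE(F)$ for every
fixed bounded field $F$.

\begin{lemma}[Finite classes]\label{lem:finite}
If $\cG$ is a nonrandom finite set of fields bounded by $B_0$, then
\[
 \E\max_{F\in\cG}\{\cE(F)-2\widehat\cE(F)\}\le64B_0^2\,n^{-1}\log|\cG|.
\]
\end{lemma}
\begin{proof}
The quantity $\widehat\cE(F)$ is the average of $n$ independent copies of
\[
 \xi=\langle F(W)-v^0(W),\,F(W)+v^0(W)-2U\rangle .
\]
Here $\E\xi=\cE(F)$, $|\xi|\le8B_0^2$, and $\E\xi^2\le16B_0^2\cE(F)$. Take
$\theta=1/(32B_0^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:mgf}
 \E e^{-\theta\xi}\le1-\theta\cE(F)/2\le e^{-\theta\cE(F)/2}.
\end{equation}
By independence, $\E\exp[\tfrac{n\theta}2\{\cE(F)-2\widehat\cE(F)\}]\le1$. Bound
the maximum of these exponentials by their sum and apply Jensen's inequality.
\end{proof}

For $n\ge2$, the number $y=(n/\ell_n^3)^{D/(2\alpha+D)}$ lies in $[1/4,n]$,
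because $n/\ell_n^3\ge e^2/27$. Hence $N=K_{\alpha,D}(n)$ satisfies
$y\le N\le y+2\le9y$ and
\begin{equation}\label{eq:balance}
 2\le N\le n,\qquad N^{-2\alpha/D}+N\ell_n^3/n\le10\,\rho_{\alpha,D}(n).
\end{equation}
This holds for all $\alpha>0$ and $D\ge1$.

\begin{proposition}[One inequality for all fits]\label{prop:master}
Let $N=K_{r,D}(n)$. Let $\cH$ be a nonrandom class of representations with a
$(1/n)$-net $\cH^\circ\subseteq\cH$, and let $A:\cH\to[0,\infty)$ be nonrandom.
Suppose $\widehat F=F_{\widehat v,\widehat h}$, where $(\widehat v,\widehat h)$
minimizes $\widehat\cL(F_{v,h})+A(h)$ over $\cV_N\times\cH$ up to $n^{-2}$. Then
for every regular head $g$, every representation $h^*$, and every $h\in\cH$,
\[
 \E\cE(\widehat F)\le C\Big\{\rho_{r,D}(n)+\frac{\log|\cH^\circ|}{n}
    +\mathsf b(g,h^*,h)\Big\},
\]
where $\mathsf b(g,h^*,h)=\cE(F_{g,h^*})+L_u^2\|h-h^*\|_\infty^2+A(h)$.
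\end{proposition}
\begin{proof}
Let $v_1\in\cV_N$, let $v_2$ be any head, and let $h_1,h_2$ be representations.
Adding and subtracting $F_{v_1,h_2}$ shows that, on the support of $W$,
\begin{equation}\label{eq:compose}
 \|F_{v_1,h_1}-F_{v_2,h_2}\|\le L_u\|h_1-h_2\|_\infty+\sup_{\cK}\|v_1-v_2\|.
\end{equation}
No Lipschitz property of $v_2$ is used.

Let $\cG$ consist of the fields $F_{v^\circ,h^\circ}$ with
$h^\circ\in\cH^\circ$ and $v^\circ$ in the net of Lemma~\ref{lem:round} for
$\cC_N(\cK,d,b)$. By \eqref{eq:compose}, $\widehat F$ is within $(L_u+1)/n$ of a
member of $\cG$. Since fields and labels are bounded, passing to that member
changes $\cE$ and $\widehat\cE$ by at most $C/n$. Lemma~\ref{lem:finite} gives
\[
 \E\cE(\widehat F)\le2\,\E\widehat\cE(\widehat F)
      +C(N\ell_n^3+\log|\cH^\circ|)/n .
\]
Next let $v\in\cV_N$ approximate $g$ as in Corollary~\ref{cor:feasible}(i).
Compare the fitted pair with $(v,h)$, drop $A(\widehat h)\ge0$, and use
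\eqref{eq:compose} again:
\begin{align*}
 \E\widehat\cE(\widehat F)&\le\cE(F_{v,h})+A(h)+n^{-2}\\
 &\le3\cE(F_{g,h^*})+3L_u^2\|h-h^*\|_\infty^2+CN^{-2r/D}+A(h)+n^{-2}.
\end{align*}
The two displays and \eqref{eq:balance} prove the claim.
\end{proof}

The proposition also holds if the loss of each observation is averaged or
integrated over its auxiliary draws. Averaging $\xi$ preserves its mean and, by
Jensen's inequality, the bound \eqref{eq:mgf}.

\subsection{Proofs of the three theorems}\label{app:proofs}
By Lemma~\ref{lem:flow}, each bound on $\E\cW_J^2$ follows from the
corresponding bound on $\E\cE_t$. It remains to choose $(g,h^*,h)$ in
Proposition~\ref{prop:master}.

\begin{proof}[Proof of Theorem~\ref{thm:nt} and of the source bound]
For task $j$, take $\cH=\cH_{M_j}$, $A=0$, and $(g,h^*)=(g_{j,0},h_{j,0})$. Let
$h$ approximate $h_{j,0}$ as in Corollary~\ref{cor:feasible}(ii). By
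Lemma~\ref{lem:round} and \eqref{eq:balance}, both $n_j^{-1}\log|\cH^\circ|$ and
$\|h-h^*\|_\infty^2$ are at most $C\rho_{\beta_j,p}(n_j)$. Hence
\[
 \E\cE_j(F_{\widehat v_j,\widehat h_j})\le CR_j .
\]
For $j=t$ this is Theorem~\ref{thm:nt}. For $j=s$, inequality
\eqref{eq:deficiency} gives $\E\cD_s(\hs)\le CR_s$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:freeze} and~\ref{thm:adapt}]
Condition on $\mathscr S$. This fixes $\hs$ and $A_s$ and leaves the law of the
target data unchanged. For TFM-Freeze take $\cH=\cH^\circ=\{\hs\}$ and $A=0$, so
that $\log|\cH^\circ|=0$. For TFM-Adapt take $\cH=\cH_A$ and $A=\lambda A_s$. By
\eqref{eq:oplus}, a net for $\cR_{M_A}$ gives a net for $\cH_A$, so
Lemma~\ref{lem:round} and \eqref{eq:balance} yield
$n_t^{-1}\log|\cH^\circ|\le C\rho_{\beta_A,q_A}(n_t)$. In both cases
$\hs\in\cH$ and $A(\hs)=0$.

If $\hs$ lies outside the relevant good set, use
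\[
 \mathsf b(0,\hs,\hs)=\cE_t(0)\le B_{U,t}^2 .
\]
Under Assumption~\ref{ass:transfer}, if $\hs\in\cH_{\rm good}$, use
\[
 \mathsf b(g_{t,\hs},\hs,\hs)=\cD_t(\hs)\le\kappa\cD_s(\hs)+\Delta^2 .
\]
Under Assumption~\ref{ass:correct}, if $\hs\in\cH^A_{\rm good}$, put
$g=g^+_{\hs}$ and $h^*=\hs\oplus a_{\hs}$. For either procedure,
\eqref{eq:oplus} gives
\[
 \mathsf b(g,h^*,\hs)\le\kappa_A\cD_s(\hs)+\zeta_A^2+L_{u,t}^2\delta_A^2 .
\]
For TFM-Adapt there is a second choice. Since $\delta_A\le B_R$,
Corollary~\ref{cor:feasible}(ii) supplies an approximant $a\in\cR_{M_A}$ of
$a_{\hs}$ with $\|a\|_\infty\le2\delta_A$. By \eqref{eq:oplus},
\eqref{eq:anchor}, and \eqref{eq:balance},
\[
 \mathsf b(g,h^*,\hs\oplus a)\le\kappa_A\cD_s(\hs)+\zeta_A^2
     +C\rho_{\beta_A,q_A}(n_t)+4\lambda\delta_A^2 .
\]
Use this second choice when $\lambda\le L_{u,t}^2$.

The resulting bounds on the conditional risk depend on the source only through
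$\cD_s(\hs)$ and the good event, so no measurable choice of comparators is
needed. Average over $\mathscr S$, using $\E\cD_s(\hs)\le CR_s$ and the failure
probabilities $\pi_s$ and $\pi_{s,A}$. This gives all the stated bounds on
$\E\cE_t$. Finally, $\lambda\le\mathfrak R_A$ implies
$\lambda\delta_A^2\le B_R^2\mathfrak R_A$, which proves the last assertion of
Theorem~\ref{thm:adapt}.
\end{proof}

\end{document}
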